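\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\dd}{\mathrm{d}}

\title{Convergence of damped approximate message passing\\ for arbitrary design matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized approximate message passing (GAMP) is a standard algorithm for approximate Bayesian inference in generalized linear models. It is well understood for large i.i.d.\ designs, but it can diverge on other matrices. Damping is known to restore global convergence when both the prior and the likelihood are Gaussian.
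We prove that damping the beliefs restores it for every design matrix, every smooth log-concave likelihood and every sub-Gaussian product prior, including discrete and spike-and-slab priors. For priors with bounded support, a damping factor of order $(1+\kappa)^{-2}$ suffices from every initial belief, where $\kappa$ is a signal-to-noise ratio, and this order cannot be improved.
For log-concave priors the fixed point is unique and minimizes the Bethe free energy, and under strong log-concavity the convergence is geometric.
In contrast, the scheme of the Gaussian theory, which leaves the variances undamped, can fail on a single model for all values of its damping factors.
\end{abstract}

\section{Introduction}

Approximate message passing \citep{dmm} and its generalization GAMP \citep{rangan11} approximate the marginals of a posterior distribution
\begin{equation}\label{eq:post}
\pi(\dd x)\propto \prod_{i=1}^M e^{-g_i((Ax)_i)}\prod_{j=1}^n P_j(\dd x_j),
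\end{equation}
where $A\in\R^{M\times n}$ is a design matrix, $g_i$ is the negative log-likelihood of observation $i$, and $P_j$ is the prior of coefficient $j$. An iteration needs only four matrix-vector products and some one-dimensional integrals. For large i.i.d.\ Gaussian designs the iterates follow a scalar recursion \citep{bm11} and are Bayes-optimal in many regimes \citep{barbier}. For other designs they may diverge, and even a small nonzero mean in the entries of $A$ can cause this \citep{calta}. The usual remedy is damping, in which each iteration moves only part of the way to its proposed update.

We study whether damping can make sum-product GAMP converge for an \emph{arbitrary} matrix. \citet{rsfs} proved that it can when the prior and the likelihood are both Gaussian. Beyond that case they obtained local stability, for strictly convex potentials and with the variance parameters held fixed. To our knowledge, global convergence has remained open, even for log-concave models. We answer the question for smooth log-concave likelihoods, and the answer depends on what is damped.
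Suppose that each belief $b_j$, the current approximation of the $j$-th marginal, is replaced by $(1-\theta)b_j+\theta\hat b_j$, where $\hat b_j$ is the GAMP update. Then for small constant $\theta$ the iterates converge for every $A$, with no convexity assumption on the prior (Theorem \ref{thm:main}). If the variances are left undamped, as in \citet{rsfs}, there is a model on which no choice of damping factors works (Theorem \ref{thm:lower}(b)).

Belief damping changes one line of that scheme and has the same cost and fixed points. For priors supported on intervals of length $R$ and likelihoods of curvature $L$, it suffices to take $\theta$ of order $(1+\kappa)^{-2}$, where $\kappa=LR^2\|A\|^2$. The dimensions do not otherwise enter, and the exponent $2$ is optimal (Theorem \ref{thm:lower}(a)). For log-concave priors we also identify the limit: GAMP has exactly one fixed point, which is the global minimizer of the Bethe free energy (Theorem \ref{thm:lc}).

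The analysis uses a Lyapunov function $\cE$, equal to the Bethe free energy plus the squared distance of the Onsager memory variable from its equilibrium value. We show that
\[
\cE_{t+1}\le \cE_t-\bigl(\theta-C\theta^2(1+\kappa)^2\bigr)\sum_{j=1}^n\KL(b_j^t\|\hat b_j^t).
\]
Summation over the rows and columns of $A$ reduces this inequality to estimates for one-dimensional log-concave distributions, which must hold uniformly in their location and scale (Theorem \ref{thm:1d}). Uniqueness follows in the same way from a one-dimensional entropy inequality (Proposition \ref{prop:entropy}).

The behavior of GAMP outside the i.i.d.\ setting has been studied from several directions; see \citet{survey} for a review. \citet{rsrfc} and \citet{kmtz} identified its fixed points with critical points of the free energy used below. \citet{vila} and \citet{manoel} proposed adaptive damping and sequential updates, supported by experiments. \citet{admm} replaced GAMP by a double-loop algorithm, with convergence guarantees for smooth strictly convex potentials. Other guarantees require random designs, such as those for vector AMP \citep{vamp} and for natural gradient descent on the TAP free energy \citep{cflm}.
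We borrow the view of mixture damping as a conditional gradient step from work on mean-field problems \citep{lehuu,crw}, where there is no memory variable. The passage from descent to convergence of the iterates follows \citet{absil}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\KL$ for relative entropy. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{One-dimensional estimates for the output step}

This section concerns a single observation. GAMP summarizes its linear predictor by a mean $z$ and a variance $V$, and keeps a memory variable $s$. We show that the update of $s$ tracks the gradient of a potential $\psi(z,V)$, and we establish smoothness and convexity properties of this potential.

\subsection{Main results}

\begin{assumption}\label{assA}
The function $g:\R\to[0,\infty)$ is of class $\mathcal C^4$, and for some $L>0$,
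\[
0\le g''\le L,\qquad |g'''|\le L^{3/2},\qquad |g''''|\le L^2 .
\]
\end{assumption}
Gaussian noise of variance $\sigma^2$ satisfies this with $L=\sigma^{-2}$. The logistic and probit likelihoods satisfy it with a universal $L$. Since $L$ can be removed by rescaling, we take $L=1$ in this section. For $\omega\in\R$ and $V>0$ let
\[
h(\omega,V)=-\log\E\bigl[e^{-g(\omega+\sqrt V\xi)}\bigr],\qquad \xi\sim\mathcal N(0,1),
\]
and let primes on $h$ denote derivatives in $\omega$. The \emph{output step} maps $(z,V,s)$ to
\begin{equation}\label{eq:out}
s^+=-h'(z-Vs,V),\qquad \tau=h''(z-Vs,V).
\end{equation}

\begin{definition}
The \emph{output potential} is
\[
\psi(z,V)=\max_{s\in\R}\Bigl\{h(z-Vs,V)-\tfrac12Vs^2\Bigr\}.
\]
We denote the maximizer by $s^*=s^*(z,V)$ and set $\tau^*=h''(z-Vs^*,V)$.
\end{definition}

\begin{theorem}\label{thm:1d}
Let Assumption \ref{assA} hold with $L=1$, and write $W=1+V$. The maximizer $s^*$ exists and is unique, and the following hold.
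\begin{enumerate}
\item[(a)] The function $\psi$ is real analytic on $\R\times(0,\infty)$, with $\psi_z=-s^*$, $\psi_V=\tau^*/2$, $\psi\ge (s^*)^2/2$ and
\begin{equation}\label{eq:hess}
0\le\psi_{zz}\le1,\qquad|\psi_{zV}|\le C/\sqrt W,\qquad|\psi_{VV}|\le C/W.
\end{equation}
For every $s$, the outputs \eqref{eq:out} satisfy $0\le\tau\le1$ and
\begin{equation}\label{eq:track}
|s^+-s^*|\le\Bigl(1-\frac1W\Bigr)|s-s^*|,\qquad|\tau-\tau^*|\le \frac{C}{\sqrt W}|s-s^*|.
\end{equation}
\item[(b)] For all $\bar z\in\R$ and $\bar V>0$, with $s^*,\tau^*$ evaluated at $(z,V)$,
\[
\psi(\bar z,\bar V)\ge\psi(z,V)-s^*(\bar z-z)+\frac{\tau^*V}{2}\log\frac{\bar V}{V}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:track}, the memory lasts about $W$ iterations. The negative powers of $W$ in part (a) compensate for this, and they lead to the optimal exponent in Theorem \ref{thm:main}. Part (b) says that $\psi$ is jointly convex in $(z,\log V)$. It is needed only for Theorem \ref{thm:lc}.

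\subsection{Proof of Theorem \ref{thm:1d}(a)}

We first bound the derivatives of $h$.

\begin{lemma}\label{lem:h}
We have $0\le h''\le 1/W$, $|h'''|\le CW^{-3/2}$ and $|h''''|\le CW^{-2}$.
\end{lemma}
\begin{proof}
Let $Z$ have density proportional to $e^{-U}$, where $U(x)=g(x)+(x-\omega)^2/(2V)$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:hmom}
h'=\frac{\omega-\E Z}{V},\qquad h''=\frac1V-\frac{\var Z}{V^2},\qquad h^{(k)}=-\frac{\cum_k(Z)}{V^k}\quad(k=3,4),
\end{equation}
where $\cum_k$ is the $k$-th cumulant. Since $U''\ge1/V$, the inequality of \citet{bl} gives $\var f(Z)\le V\,\E f'(Z)^2$ for smooth $f$. Hence $\var Z\le V$ and $\E(Z-\E Z)^4\le5V^2$. Integration by parts and Cauchy--Schwarz give
\[
1=\bigl(\E[(Z-\E Z)U'(Z)]\bigr)^2\le\var Z\cdot\E U''(Z)\le \var Z\cdot W/V.
\]
These facts prove the bounds on $h''$, and the other two bounds when $V\ge1$.

For $V<1$ we differentiate $g$ instead. In terms of joint cumulants of functions of $Z$,
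\begin{align*}
h'''&=\E g'''-3\cum(g'',g')+\cum_3(g'),\\
h''''&=\E g''''-4\cum(g''',g')-3\cum(g'',g'')+6\cum(g'',g',g')-\cum_4(g').
\end{align*}
The functions $g',g'',g'''$ are $1$-Lipschitz, so their fourth central moments are at most $CV^2\le C$. Every term is therefore bounded by a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}(a)]
The objective defining $\psi$ has second derivative $-V(1-Vh'')$ in $s$, and $1-Vh''\ge1/W$ by Lemma \ref{lem:h}. So it has a unique maximizer, characterized by $s^*=-h'(z-Vs^*,V)$. The map $s\mapsto s^+$ has derivative $Vh''\in[0,1-1/W]$, and $s\mapsto\tau$ has derivative $-Vh'''$. This proves \eqref{eq:track}.

The function $e^{-h}$ is the heat flow of a bounded positive function. Thus $h$ is analytic and $h_V=(h''-(h')^2)/2$. The implicit function theorem shows that $s^*$ and $\psi$ are analytic. Differentiating at the maximizer gives $\psi_z=h'=-s^*$ and $\psi_V=-s^*h'+h_V-(s^*)^2/2=\tau^*/2$. Differentiating the equation for $s^*$ gives
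\[
(1-Vh'')\,\dd s^*=-h''\,\dd z-\tfrac12h'''\,\dd V .
\]
With all derivatives of $h$ evaluated at $(z-Vs^*,V)$, it follows that
\begin{gather*}
\psi_{zz}=\frac{h''}{1-Vh''},\qquad \psi_{zV}=\frac{h'''}{2(1-Vh'')},\\
\psi_{VV}=\frac{V(h''')^2}{4(1-Vh'')}+\frac{h''''}{4}-\frac{(h'')^2}{2}.
\end{gather*}
Lemma \ref{lem:h} now yields \eqref{eq:hess}. Finally $\psi\ge h\ge0$, as seen by taking $s=0$. Since $\psi_{zz}\le1$, we get $0\le\psi(z+s^*,V)\le\psi(z,V)-(s^*)^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1d}(b)}

The main step is a lower bound on relative entropy in terms of two moments. For distributions $\bar b,b$ on $\R$ with means $\bar m,m$ and variances $\bar v,v\in(0,\infty)$, define
\[
J(\bar b,b)=(\bar m-m)^2+\bar v-v-v\log(\bar v/v).
\]
The inequality $\log t\le2(\sqrt t-1)$ gives
\begin{equation}\label{eq:Jlow}
J(\bar b,b)\ge(\bar m-m)^2+(\sqrt{\bar v}-\sqrt v)^2 .
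\end{equation}

\begin{proposition}\label{prop:entropy}
Let $p(x)=e^{-f(x)-\alpha x^2/2}$ be a probability density, where $\alpha\ge0$ and $f:\R\to\R\cup\{+\infty\}$ is convex. For every $\bar b$ with finite positive variance,
\[
\KL(\bar b\|p)\ge\frac\alpha2J(\bar b,p).
\]
Let $I$ be the interior of the support of $p$. The inequality is strict if $\bar b\ne p$, $\bar b$ has a continuous positive density on $I$, and $f$ is not a finite affine function on all of $\R$.
\end{proposition}

The proof keeps the remainder in the transport computation of \citet{talagrand} and \citet{cordero}, and bounds it with a Stein kernel. The infinitesimal version of the inequality is a case of the variance bound behind the (B)-theorem of \citet{cfm}.

\begin{proof}
We may assume $\alpha>0$ and $\KL(\bar b\|p)<\infty$. We may also assume that $\bar b$ has a continuous positive density on $I$. Indeed, we can truncate $\dd\bar b/\dd p$ from above and below, approximate it by continuous functions with the same bounds, and normalize. The entropy and the first two moments converge under these operations.

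Let $X\sim p$, with mean $m$ and variance $v$. Let $T:I\to I$ be the increasing $\mathcal C^1$ bijection with $T(X)\sim\bar b$. Write $U=-\log p$, $\varphi(t)=t-1-\log t$ and $B(x)=f(T(x))-f(x)-f'(x)(T(x)-x)\ge0$. Since $\bar b(T)T'=p$, almost everywhere on $I$ we have
\begin{align*}
\log\frac{\bar b(T)}{p(T)}&=U(T)-U(x)-\log T'\\
&=-\frac{((T-x)p)'}{p}+B+\frac\alpha2(T-x)^2+\varphi(T').
\end{align*}
The function $(T-x)p$ tends to zero at a finite endpoint of $I$. It is integrable, so it also tends to zero along a sequence approaching an infinite endpoint. Integrating against $p$ over the corresponding intervals and using monotone convergence, we obtain
\begin{equation}\label{eq:transport}
\KL(\bar b\|p)=\E B(X)+\frac\alpha2\E(T(X)-X)^2+\E\varphi(T'(X)).
\end{equation}

Let $k(x)=p(x)^{-1}\int_x^\infty(y-m)p(y)\,\dd y$ be the Stein kernel of $p$. By Tonelli's theorem, $\E k(X)=v$ and $\E[k(X)T'(X)]=\zeta$, where $\zeta=\operatorname{Cov}(X,T(X))>0$. Lemma \ref{lem:stein} below gives $0\le \alpha k\le1$. Since $\varphi$ is nonnegative and convex, Jensen's inequality yields
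\[
\E\varphi(T')\ge\alpha\,\E[k\,\varphi(T')]\ge\alpha v\,\varphi(\zeta/v).
\]
Also $\E(T(X)-X)^2=(\bar m-m)^2+\bar v+v-2\zeta$. Substituting in \eqref{eq:transport},
\[
\KL(\bar b\|p)\ge\frac\alpha2\Bigl[(\bar m-m)^2+\bar v-v-2v\log\frac\zeta v\Bigr].
\]
The claim follows from $\zeta\le\sqrt{v\bar v}$.

Equality forces $T$ to be affine, and both $B$ and $(1-\alpha k)\varphi(T')$ to vanish almost everywhere. Suppose $T'\ne1$, so that $k=1/\alpha$. Since $(kp)'=-(x-m)p$ and $kp$ vanishes at the ends of $I$, the density $p$ is Gaussian with variance $1/\alpha$, and $f$ is affine on $\R$. Suppose instead that $T$ is a nonzero translation. Then $I=\R$, and $B=0$ again forces $f$ to be affine. In the remaining case $\bar b=p$.
\end{proof}

The next bound is known, see e.g.\ \citet{saumard}. We include a proof that allows nonsmooth $f$.

\begin{lemma}\label{lem:stein}
With the notation above, $0\le\alpha k\le1$ on $I$.
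\end{lemma}
\begin{proof}
Let $I=(x_-,x_+)$. We have $k(x)p(x)=\int_x^{x_+}(y-m)p=\int_{x_-}^x(m-y)p$, which is nonnegative. Write $U'(y)=\alpha(y-m)+r(y)$, with $r$ nondecreasing. If $r(x)\ge0$, then $\alpha k(x)p(x)\le\int_x^{x_+}U'p\le p(x)$. If $r(x)<0$, then $\alpha k(x)p(x)\le-\int_{x_-}^xU'p\le p(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}(b)]
Let $p$ be the density of $Z$ in the proof of Lemma \ref{lem:h}, at $\omega=z-Vs^*$. By \eqref{eq:hmom} it has mean $z$ and variance $rV$, where $r=1-V\tau^*>0$. Expanding the square gives
\[
\log p(x)=-g(x)-\frac{(x-z)^2}{2V}-s^*(x-z)+\psi(z,V)-\frac12\log(2\pi V).
\]
Define $\bar p$ and $\bar r$ in the same way from $(\bar z,\bar V)$. Then
\[
\KL(\bar p\|p)=\psi(\bar z,\bar V)-\psi(z,V)+s^*(\bar z-z)-\frac12\log\frac{\bar V}V-\frac{\bar r}2+\frac{\bar r\bar V+(\bar z-z)^2}{2V}.
\]
Applying Proposition \ref{prop:entropy} with $\alpha=1/V$ and rearranging,
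\[
\psi(\bar z,\bar V)-\psi(z,V)+s^*(\bar z-z)\ge\frac{1-r}{2}\log\frac{\bar V}{V}+\frac12\Bigl(\bar r-r-r\log\frac{\bar r}r\Bigr).
\]
The last term is nonnegative, and $1-r=V\tau^*$.
\end{proof}

\section{Damped approximate message passing}

We now combine the scalar estimates to analyze the full algorithm.

\subsection{Notation and definitions}

\begin{assumption}\label{assB}
In \eqref{eq:post}, $A$ has no zero row or column, no $P_j$ is a point mass, and all $g_i$ satisfy Assumption \ref{assA} with a common $L$. Moreover, for some $\epsilon>0$, one of the following holds:
\begin{enumerate}
\item[(i)] $\int e^{\epsilon x^2}P_j(\dd x)<\infty$ for all $j$;
\item[(ii)] $\int e^{\epsilon|x|}P_j(\dd x)<\infty$ for all $j$, and $g_i(z)=L(y_i-z)^2/2$ for all $i$.
\end{enumerate}
\end{assumption}
Case (i) includes finitely supported priors, Bernoulli--Gaussian priors and finite Gaussian mixtures. Case (ii) includes the Bayesian lasso.

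Let $S$ be the matrix with entries $S_{ij}=A_{ij}^2$. Its row and column sums are at most $\|A\|^2$, and hence $\|S\|\le\|A\|^2$. The state of GAMP is a triple
\[
w=(m,v,s)\in\Omega:=\R^n\times(0,\infty)^n\times\R^M .
\]
An iteration sets $z=Am$ and $V=Sv$, and applies the output step \eqref{eq:out} to each row to obtain $s^+,\tau\in\R^M$. It then computes $a=A^\top s^+$ and $\lambda=S^\top\tau$, and forms
\begin{equation}\label{eq:tilt}
\hat b_j(\dd x)=\frac{e^{-\ell_j(x)}}{Z_j}P_j(\dd x),\qquad\ell_j(x)=-a_j(x-m_j)+\frac{\lambda_j}2(x-m_j)^2 .
\end{equation}
These are probability distributions, since $\lambda_j\ge0$, with strict inequality in case (ii). Let $\hat m_j$ and $\hat v_j$ be their means and variances. Undamped GAMP moves to $(\hat m,\hat v,s^+)$, and a \emph{fixed point} is a state left unchanged by this map.

\begin{definition}
Let $\theta,\theta_s\in(0,1]$. \emph{Belief damping} moves to $(m^+,v^+,s^+)$, where
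\begin{equation}\label{eq:damp}
\begin{aligned}
m_j^+&=(1-\theta)m_j+\theta\hat m_j,\\
v_j^+&=(1-\theta)v_j+\theta\hat v_j+\theta(1-\theta)(\hat m_j-m_j)^2 .
\end{aligned}
\end{equation}
\emph{Mean damping} \citep{rsfs} replaces $s^+$ by $(1-\theta_s)s+\theta_ss^+$ before $a$ is computed, updates $m$ as in \eqref{eq:damp}, and sets $v^+=\hat v$.
\end{definition}
Both schemes have the same fixed points as undamped GAMP.

A \emph{belief} is a collection $b=(b_1,\dots,b_n)$ of distributions on $\R$, each with positive variance, finite fourth moment and $\KL(b_j\|P_j)<\infty$. If $b$ has means $m$ and variances $v$, then \eqref{eq:damp} gives the means and variances of
\[
b^+=(1-\theta)b+\theta\hat b .
\]
We start from the moments of any belief $b^0$ and from any $s^0\in\R^M$. The usual choice is $b^0=P$ and $s^0=0$. The mixtures $b^t$ appear only in the analysis, since the algorithm stores just their first two moments.

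The \emph{Bethe free energy} of a belief is
\[
F(b)=\sum_{j=1}^n\KL(b_j\|P_j)+\sum_{i=1}^M\psi_i(z_i,V_i).
\]
This is the functional of \citet{rsrfc} after minimization over the beliefs on $Ax$. All its terms are nonnegative. Define the \emph{lag} $e_i=s_i-s_i^*(z_i,V_i)$, and let
\[
D_j=\KL(b_j\|\hat b_j),\quad D=\sum_jD_j,\quad\cE=F(b)+\frac{|e|^2}L,\quad\rho^2=D+\frac{|e|^2}L .
\]
The residual $\rho$ vanishes exactly when $b=\hat b$ and $s=s^+$. We also write $a^*=A^\top s^*$ and $\lambda^*=S^\top\tau^*$. By \eqref{eq:tilt}, every belief $\bar b$ satisfies
\begin{equation}\label{eq:gibbs}
\KL(\bar b_j\|P_j)+\int\ell_j\,\dd\bar b_j=\KL(\bar b_j\|\hat b_j)-\log Z_j .
\end{equation}
Replacing $A$, $g_i$ and $s$ by $\sqrt LA$, $g_i(\cdot/\sqrt L)$ and $s/\sqrt L$ leaves the beliefs, $\cE$ and $\rho$ unchanged. We therefore take $L=1$ in all proofs.

\subsection{Convergence for arbitrary matrices}

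\begin{theorem}[Belief damping]\label{thm:main}
There is a universal $c_0\in(0,1/2]$ with the following property. Let Assumption \ref{assB} hold, and fix $b^0$ and $s^0$. There is $R<\infty$ such that, whenever
\begin{equation}\label{eq:theta}
0<\theta\le\frac{c_0}{(1+\kappa)^2},\qquad\kappa=LR^2\|A\|^2,
\end{equation}
the iterates $(m^t,v^t,s^t)$ of belief damping converge to a fixed point of GAMP, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\rho_t^2\le\frac{2\cE_0}\theta .
\end{equation}
If each $P_j$ is supported on an interval of length at most $R_0$, one can take $R=R_0$ for all $b^0$ and $s^0$.
\end{theorem}

We first prove a descent inequality for one iteration.

\begin{proposition}\label{prop:descent}
Suppose that, for every $j$,
\begin{equation}\label{eq:mom}
\int(x-m_j)^4\,b_j(\dd x)\le R^4,\qquad\int(x-m_j)^4\,\hat b_j(\dd x)\le R^4 .
\end{equation}
If \eqref{eq:theta} holds with a small enough universal $c_0$, then $\cE^+\le\cE-\theta\rho^2/2$.
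\end{proposition}

\begin{proof}
We write $\Delta$ for the increment over one iteration.

\smallskip\noindent\textit{Step 1: rows.}
Fix a row and omit its index. Let $W=1+V$ and $u=|\Delta z|+|\Delta V|/\sqrt W$. Since $V^+\ge(1-\theta)V\ge V/2$, the bounds \eqref{eq:hess} hold along the segment from $(z,V)$ to $(z^+,V^+)$ with this fixed $W$ and a larger $C$. Taylor's formula and \eqref{eq:track} give
\begin{align*}
\Delta\psi&\le-s^*\Delta z+\tfrac12\tau^*\Delta V+Cu^2\\
&\le-s^+\Delta z+\tfrac12\tau\Delta V+C|e|u+Cu^2\\
&\le-s^+\Delta z+\tfrac12\tau\Delta V+\frac{e^2}{2W}+CWu^2 .
\end{align*}
Since $s^*=-\psi_z$, we also have $|\Delta s^*|\le Cu$. Hence $|e^+|\le(1-1/W)|e|+Cu$, and convexity of the square gives $(e^+)^2\le(1-1/W)e^2+CWu^2$. Adding the two estimates,
\begin{equation}\label{eq:row}
\Delta(\psi+e^2)\le-s^+\Delta z+\tfrac12\tau\Delta V-\frac{e^2}{2W}+CWu^2 .
\end{equation}

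\smallskip\noindent\textit{Step 2: columns.}
Let
\[
\delta_j=\hat m_j-m_j,\qquad q_j=\hat v_j+\delta_j^2-v_j=\int(x-m_j)^2\,\dd(\hat b_j-b_j).
\]
Then $\Delta m_j=\theta\delta_j$ and $\Delta v_j=\theta q_j-\theta^2\delta_j^2$. Because $\lambda_j\ge0$, the linear terms of \eqref{eq:row} sum to
\[
\sum_j\bigl(-a_j\Delta m_j+\tfrac12\lambda_j\Delta v_j\bigr)\le\theta\sum_j\int\ell_j\,\dd(\hat b_j-b_j).
\]
Convexity of relative entropy gives $\Delta\KL(b_j\|P_j)\le\theta[\KL(\hat b_j\|P_j)-\KL(b_j\|P_j)]$. Applying \eqref{eq:gibbs} to both $\hat b$ and $b$, we conclude that
\begin{equation}\label{eq:combined}
\Delta\cE\le-\theta D-\sum_i\frac{e_i^2}{2W_i}+C\sum_iW_iu_i^2 .
\end{equation}

\smallskip\noindent\textit{Step 3: the remainder.}
The squared Hellinger distance $\int(\sqrt{\dd b_j}-\sqrt{\dd\hat b_j})^2$ is at most $D_j$. By Cauchy--Schwarz, every square-integrable $f$ therefore satisfies
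\[
\Bigl(\int f\,\dd(\hat b_j-b_j)\Bigr)^2\le2D_j\int f^2\,\dd(\hat b_j+b_j).
\]
Taking $f=x-m_j$ and $f=(x-m_j)^2$ and using \eqref{eq:mom}, we get
\begin{equation}\label{eq:dq}
|\delta_j|\le2R\sqrt{D_j},\qquad|q_j|\le2R^2\sqrt{D_j}.
\end{equation}
Condition \eqref{eq:mom} also gives $|\delta_j|\le R$ and $v_j\le R^2$. Hence $|\Delta v_j|\le4\theta R^2\sqrt{D_j}$ and $W_i\le1+\kappa$. It follows that $|\Delta z|^2\le4\theta^2\kappa D$ and $|\Delta V|^2\le16\theta^2\kappa^2D$, so
\[
\sum_iW_iu_i^2\le2(1+\kappa)|\Delta z|^2+2|\Delta V|^2\le40\,\theta^2(1+\kappa)^2D .
\]
For small $c_0$, the last term of \eqref{eq:combined} is thus at most $\theta D/2$. Since $1/W_i\ge\theta$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: descent.}
Consider all pairs $(b,s)$ with $\cE\le\cE_0$. By Theorem \ref{thm:1d}(a), they satisfy $|s^*|^2\le2\cE_0$, $|e|^2\le\cE_0$ and $0\le\lambda_j\le\|A\|^2$. Hence $s$, $s^+$ and $a$ are bounded. We also use the entropy inequality
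\[
\int f\,\dd b_j\le\KL(b_j\|P_j)+\log\int e^f\,\dd P_j .
\]
In case (i), the choice $f=\epsilon x^2$ bounds $m$ and $v$. In case (ii), the choice $f=\epsilon|x|$ bounds $m$. In that case $\psi_i=(y_i-z_i)^2/2+\frac12\log W_i$ and $\tau_i=1/W_i$, so $v$ is bounded and each $\lambda_j$ is bounded away from zero.

In both cases, $(m,a,\lambda)$ ranges in a compact set on which the moments of \eqref{eq:tilt} are continuous. This set depends only on the model and on $\cE_0$. On it, the fourth moments of the $\hat b_j$ are bounded and their variances are bounded away from zero.

Now $b^t$ is a mixture of $b^0,\hat b^0,\dots,\hat b^{t-1}$. So there is an $R$, independent of $\theta$ and $t$, such that \eqref{eq:mom} holds at time $t$ whenever $\cE_k\le\cE_0$ for all $k\le t$. For supports of length at most $R_0$, \eqref{eq:mom} always holds with $R=R_0$. Induction and Proposition \ref{prop:descent} give
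\begin{equation}\label{eq:dec}
\cE_{t+1}\le\cE_t-\theta\rho_t^2/2\qquad\text{for all }t .
\end{equation}
Since $\cE_t\ge0$, this proves \eqref{eq:sum}. In particular $\rho_t\to0$, and $\cE_t$ decreases to a limit $\cE_\infty$. Since $v_j^{t+1}\ge\min\{v_j^t,\hat v_j^t\}$, the states $w_t$ stay in a compact subset of $\Omega$.

\smallskip\noindent\textit{Step 2: an analytic function of the state.}
In the rest of the proof, $K$ denotes finite constants that do not depend on $t$. By \eqref{eq:gibbs} we have $\cE=D+\Gamma(w)$, where
\[
\Gamma(w)=\sum_i\psi_i(z_i,V_i)+|e|^2-\sum_j\bigl(\log Z_j+\tfrac12\lambda_jv_j\bigr).
\]
The integral $Z_j$ is analytic in $(m_j,a_j,\lambda_j)$ for $\lambda_j>-2\epsilon$ in case (i), and for $\lambda_j>0$ in case (ii). So $\Gamma$ is analytic on $\Omega$. We have
\[
\dd\log Z_j=\delta_j\,\dd a_j-\tfrac12(\hat v_j+\delta_j^2)\,\dd\lambda_j+(\lambda_j\delta_j-a_j)\,\dd m_j ,
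\]
and therefore
\begin{align*}
\dd\Gamma={}&(a-a^*)\cdot\dd m+\tfrac12(\lambda^*-\lambda)\cdot\dd v+2e\cdot\dd e\\
&+\sum_j\bigl[\tfrac12q_j\,\dd\lambda_j-\delta_j(\dd a_j+\lambda_j\,\dd m_j)\bigr].
\end{align*}
By \eqref{eq:track}, \eqref{eq:dq} and compactness,
\begin{equation}\label{eq:grad}
|\nabla\Gamma(w_t)|\le K\rho_t,\qquad|w_{t+1}-w_t|\le K\rho_t .
\end{equation}

\smallskip\noindent\textit{Step 3: finite length.}
We use the gradient inequality of \citet{loj}: if $\Gamma$ is real analytic near $\bar w$, there are $\gamma\in[1/2,1)$ and $K$ such that $|\Gamma(w)-\Gamma(\bar w)|^\gamma\le K|\nabla\Gamma(w)|$ near $\bar w$. The limit points of $(w_t)$ form a compact set, on which $\Gamma=\cE_\infty$ because $D\to0$. Cover this set by finitely many such neighborhoods and take the largest $\gamma$. For all large $t$,
\[
(\cE_t-\cE_\infty)^\gamma\le\rho_t^{2\gamma}+|\Gamma(w_t)-\cE_\infty|^\gamma\le K\rho_t .
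\]
If $\cE_t=\cE_\infty$ for some $t$, then \eqref{eq:dec} and \eqref{eq:grad} show that the iterates are constant from then on. Otherwise, concavity and \eqref{eq:dec} give, for large $t$,
\[
(\cE_t-\cE_\infty)^{1-\gamma}-(\cE_{t+1}-\cE_\infty)^{1-\gamma}\ge\frac{(1-\gamma)\theta\rho_t^2}{2(\cE_t-\cE_\infty)^\gamma}\ge\frac{\rho_t}K .
\]
Hence $\sum_t\rho_t<\infty$, and $w_t$ converges by \eqref{eq:grad}. The iteration is continuous on $\Omega$, so the limit is a fixed point.
\end{proof}

\begin{remark}[Number of iterations]
For $b^0=P$ and $s^0=0$, Theorem \ref{thm:1d}(a) gives $\cE_0\le3F(P)$. With the largest $\theta$ in \eqref{eq:theta}, a residual $\rho_t^2\le\varepsilon F(P)$ is therefore reached within $O((1+\kappa)^2/\varepsilon)$ iterations. For bounded priors this count depends on the model only through $\kappa$. For unbounded priors, our admissible $\theta$ also depends on the initialization, the data and the dimensions, through $R$.
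\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:main} concerns the convergence of the algorithm. For a general matrix, a fixed point need not approximate the posterior well. Our proof also uses the last term of \eqref{eq:damp}, so it does not cover schemes that average the variances without that term.
\end{remark}

\subsection{Log-concave priors}

In general the limit may depend on the initialization. Log-concavity of the priors rules this out.

\begin{theorem}\label{thm:lc}
Let Assumption \ref{assB} hold, and let each $P_j$ have a log-concave density.
\begin{enumerate}
\item[(a)] GAMP has exactly one fixed point $(m^\circ,v^\circ,s^\circ)$. The belief $b^\circ$ given by \eqref{eq:tilt} at this point is a global minimizer of $F$.
\item[(b)] Suppose also that each prior density is $e^{-\mu x^2/2}$ times a log-concave function, with $\mu>0$. Let $R,\theta$ be as in Theorem \ref{thm:main}, and let $\Lambda=2+\log(R^2/\min_jv_j^\circ)$. Then
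\[
|m^t-m^\circ|^2+\bigl|\sqrt{v^t}-\sqrt{v^\circ}\bigr|^2\le\frac{2\cE_0}\mu\exp\Bigl(-\frac{c\,\theta\,t}{\Lambda^2(1+L\|A\|^2/\mu)}\Bigr),
\]
where square roots are taken coordinatewise.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a pair $(b,s)$ and another belief $\bar b$. Concavity of the logarithm gives $V_i\log(\bar V_i/V_i)\ge\sum_jS_{ij}v_j\log(\bar v_j/v_j)$. Summing Theorem \ref{thm:1d}(b) over the rows, and using $\tau^*\ge0$,
\[
\sum_i\bigl[\psi_i(\bar z_i,\bar V_i)-\psi_i(z_i,V_i)\bigr]\ge-a^*\cdot(\bar m-m)+\frac12\sum_j\lambda_j^*v_j\log\frac{\bar v_j}{v_j}.
\]
Together with \eqref{eq:gibbs}, this yields
\begin{equation}\label{eq:support}
F(\bar b)-F(b)\ge-D+\sum_j\Bigl[\KL(\bar b_j\|\hat b_j)-\frac{\lambda_j}2J(\bar b_j,b_j)\Bigr]+\mathcal R,
\end{equation}
where
\[
\mathcal R=(a-a^*)\cdot(\bar m-m)+\frac12\sum_j(\lambda_j^*-\lambda_j)v_j\log\frac{\bar v_j}{v_j}.
\]

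\smallskip\noindent\textit{Part (a).}
A fixed point exists by Theorem \ref{thm:main}. At any fixed point take $b=\hat b=b^\circ$. There $s=s^*$, so $D=\mathcal R=0$. Each bracket in \eqref{eq:support} is nonnegative by Proposition \ref{prop:entropy} with $\alpha=\lambda_j$. Hence $b^\circ$ minimizes $F$.

If $\bar b$ is the belief of a second fixed point, it also minimizes $F$, and all the brackets vanish. The density $\bar b_j$ is continuous and positive on the interior of the support of $P_j$. The function $f$ in Proposition \ref{prop:entropy} differs from the negative log-density of $P_j$ by an affine function, so it is not affine on $\R$. The strict inequality therefore forces $\bar b=b^\circ$. This determines $m$, $v$ and $s=s^*$.

\smallskip\noindent\textit{Part (b).}
Let $(b,s)$ be an iterate. Write $G=F(b)-F(b^\circ)$, $\sigma_j=\sqrt{v_j}$ and $\beta=\|A\|^2/\mu$. The argument of part (a) with $\alpha=\lambda_j^\circ+\mu$, followed by \eqref{eq:Jlow}, gives
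\begin{equation}\label{eq:growth}
G\ge\frac\mu2\bigl(|m-m^\circ|^2+|\sigma-\sigma^\circ|^2\bigr).
\end{equation}
For an upper bound on $G$, we apply \eqref{eq:support} at $(b,s)$ with $\bar b=b^\circ$. We have
\[
J(b_j^\circ,b_j)=(m_j^\circ-m_j)^2+\chi_j(\sigma_j)^2,\qquad\chi_j(x)=\Bigl(x^2\log\frac{x^2}{v_j^\circ}-x^2+v_j^\circ\Bigr)^{1/2}.
\]
With $l=\log(x^2/v_j^\circ)\neq0$, differentiation gives
\[
\chi_j'(x)^2=\frac{l^2}{l-1+e^{-l}}\le2+\max\{l,0\}.
\]
So $\chi_j$ is $\sqrt\Lambda$-Lipschitz on $(0,R]$. This interval contains $\sigma_j$ and $\hat\sigma_j$ by \eqref{eq:mom}, and hence also the limit $\sigma_j^\circ$. By the triangle inequality, \eqref{eq:Jlow} and Proposition \ref{prop:entropy},
\[
\sqrt{J(b_j^\circ,b_j)}\le X+Y,\qquad X^2=J(b_j^\circ,\hat b_j),\qquad Y^2=\frac{2\Lambda D_j}{\lambda_j+\mu}.
\]
Using Proposition \ref{prop:entropy} once more and maximizing over $X$,
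\begin{align*}
\frac{\lambda_j}2J(b_j^\circ,b_j)-\KL(b_j^\circ\|\hat b_j)&\le\frac{\lambda_j}2(X+Y)^2-\frac{\lambda_j+\mu}2X^2\\
&\le\frac{\lambda_j(\lambda_j+\mu)}{2\mu}Y^2\le\Lambda\beta D_j .
\end{align*}

It remains to bound $\mathcal R$. Its first term is at most $\|A\|\,|e|\,|m-m^\circ|$ in absolute value. For the second, note that
\[
v_j|\log(v_j^\circ/v_j)|=\sigma_j\,\chi_j(\sigma_j)\,|\chi_j'(\sigma_j)|\le\Lambda\sigma_j|\sigma_j-\sigma_j^\circ|.
\]
By \eqref{eq:track} and Cauchy--Schwarz, the second term is at most
\[
C\Lambda\sum_i\frac{|e_i|}{\sqrt{W_i}}\sqrt{V_i}\Bigl(\sum_jS_{ij}(\sigma_j-\sigma_j^\circ)^2\Bigr)^{1/2}\le C\Lambda\|A\|\,|e|\,|\sigma-\sigma^\circ|
\]
in absolute value. Thus \eqref{eq:growth} gives $|\mathcal R|\le C\Lambda|e|\sqrt{\beta G}\le G/2+C\Lambda^2\beta|e|^2$. Substituting in \eqref{eq:support}, we obtain
\[
\cE-F(b^\circ)=G+|e|^2\le C\Lambda^2(1+\beta)\rho^2 .
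\]
By \eqref{eq:dec}, each iteration multiplies $\cE_t-F(b^\circ)$ by at most $1-c\theta/(\Lambda^2(1+\beta))$. The claim follows from \eqref{eq:growth} and $F(b^\circ)\ge0$.
\end{proof}

\section{Lower bounds for linear regression with binary coefficients}

We show that the order of $\theta$ in \eqref{eq:theta} is optimal, and that Theorem \ref{thm:main} is false for mean damping. Both examples have two-point priors and $g_i(z)=(y_i-z)^2/2$, so that
\begin{equation}\label{eq:lin}
s_i^+=s_i+\theta_s\frac{y_i-z_i-s_i}{1+V_i},\qquad\lambda_j=\sum_i\frac{S_{ij}}{1+V_i},
\end{equation}
with $\theta_s=1$ for belief damping. In these models the iteration extends continuously to $v\ge0$, and $\hat v$ is always positive. So the limit of any convergent sequence of iterates is a fixed point. When the fixed point is unique, we say that a scheme \emph{fails} if there are initializations arbitrarily close to it from which the iterates do not converge.

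\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every integer $N\ge6$ there is a model with uniform priors on $\{-1,1\}$, $\kappa=8N$ and a unique fixed point, on which belief damping fails for every $\theta\ge192/\kappa^2$. Mean damping fails for the same $\theta$ and every $\theta_s$.
\item[(b)] There is a model with two-point priors and a unique fixed point on which mean damping fails for every $(\theta,\theta_s)\in(0,1]^2$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Take $n=2$ and $y=0$. Let the first row of $A$ be $\sqrt N(1,1)$, followed by $N$ rows equal to $(1,-1)$. Then $A^\top A=2NI$ and $R=2$, so $\kappa=8N$. At a fixed point $s=-Am$, and hence
\[
\operatorname{artanh}m_j=a_j+\lambda_jm_j=(\lambda_j-2N)m_j .
\]
Since $\lambda_j\le2N$, the only fixed point is $m=0$, $v=(1,1)$, $s=0$.

Both schemes preserve the set of states with $m=(x,x)$, $v_1=v_2$ and $s=(r,0,\dots,0)$. On this set, with $W=1+2Nv_1$ and $\lambda=N/W+N/(1+2v_1)$,
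\[
r^+=\Bigl(1-\frac{\theta_s}W\Bigr)r-\frac{2\theta_s\sqrt N}Wx,\qquad x^+=(1-\theta)x+\theta\tanh(\sqrt Nr^++\lambda x).
\]
If $(x^+,r^+)=0$, the second equation gives $x=0$, and the first then gives $r=0$. So an orbit started with $(x,r)\ne0$ never reaches $(x,r)=0$.

Suppose that such an orbit converges. Its limit is the fixed point, so $(x^+,r^+)^\top=(B+o(1))(x,r)^\top$, where $B$ is the Jacobian in $(x,r)$ at that point. There $W=1+2N$ and $N/3<\lambda<2N$, so $\lambda-1>N/6$. For $\theta\ge192/\kappa^2=3/N^2$,
\begin{align*}
\det B&=\Bigl(1-\frac{\theta_s}W\Bigr)\bigl(1+\theta(\lambda-1)\bigr)>\frac{2N}{1+2N}\Bigl(1+\frac1{2N}\Bigr)=1,\\
\operatorname{tr}B&=2+\theta(\lambda-1)-\frac{\theta_s(1+2N\theta)}W>0,\\
\det(I-B)&=\frac{\theta\theta_s(2N+1-\lambda)}W>0 .
\end{align*}
The eigenvalues of $B$ are therefore either complex conjugate with modulus greater than $1$, or both real and greater than $1$. In either case $B$ expands some norm by a factor greater than $1$. This contradicts the convergence of the nonzero vectors $(x,r)$ to $0$. \qed

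\begin{remark}
This matrix has orthogonal columns of equal norm for every $N$. In the Gaussian theory of \citet{rsfs}, the required damping is governed by the peak-to-average ratio of the squared singular values. The example shows that no criterion based only on this ratio can hold for general priors.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}(b)}

We construct a model on which mean damping fails for all small $\theta$, and then combine it with part (a). Let $A$ be the $16\times n$ matrix of ones, let $y_i=1$, and let each $P_j$ be Bernoulli with parameter $p$. Then
\[
\logit\hat m_j=\logit p+a_j+\lambda_j\bigl(m_j-\tfrac12\bigr),\qquad\lambda_j=\frac{16}{1+\sum_kv_k}.
\]
Choose $p$ so that $m_j=1/n$, $v_j=(1-1/n)/n$, $s=0$ is a fixed point, that is,
\[
\logit p=\logit\frac1n+\frac{16}{2-1/n}\Bigl(\frac12-\frac1n\Bigr).
\]

\paragraph{Uniqueness}
At any fixed point, $a_j=16(1-u)$ with $u=\sum_km_k>0$, and all $\lambda_j$ equal some $\lambda\le16$. Hence $\logit m_j\le\logit(1/n)+32$, and $m_j\le2e^{32}/n$. For large $n$, all $m_j$ therefore lie in $(0,1/16)$, where $x\mapsto\logit x-\lambda x$ is strictly increasing. So they all equal $u/n$, and $u\in(0,2e^{32}]$ solves
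\[
\logit\frac un+16(u-1)+\frac{16(1/2-u/n)}{1+u-u^2/n}=\logit p .
\]
As $n\to\infty$, the derivative of the third term converges uniformly on this interval to $-8/(1+u)^2\ge-8$. The left side is thus strictly increasing for large $n$, and the fixed point is unique.

\paragraph{Instability}
Mean damping preserves the states whose coordinates are $m_j=x$, $v_j=\nu$ and $s_i=r$. It acts on them as an analytic map $\Phi$ of $(x,r,\nu)\in(0,1)\times\R\times(0,\infty)$. The Jacobian of $\Phi$ at the fixed point is polynomial in $(\theta,\theta_s)$. By \eqref{eq:lin}, $\partial r^+/\partial\nu=0$ there. So for $\theta=0$ the Jacobian is triangular, and it has the eigenvalue
\[
\frac{\partial\nu^+}{\partial\nu}=\frac{8(1-2/n)^2(1-1/n)}{(2-1/n)^2},
\]
which tends to $2$ as $n\to\infty$. Fix $n$ so large that the fixed point is unique and this eigenvalue exceeds $1$. By continuity and compactness, there is $\theta_0\in(0,1)$ such that the spectral radius exceeds $1$ for all $\theta\le\theta_0$ and $\theta_s\in[0,1]$.

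\paragraph{Non-convergence}
Let $0<\theta\le\theta_0$. Writing $\hat m$ for the common value of the $\hat m_j$, the Jacobian determinant of $\Phi$ is
\[
\Bigl(1-\frac{\theta_s}{1+n\nu}\Bigr)(1-\theta)(1-2\hat m)\,\hat m(1-\hat m)\,\frac{8n(1-2x)}{(1+n\nu)^2}.
\]
It is analytic and nonzero at the fixed point, hence nonzero almost everywhere. Preimages of null sets under $\Phi$ are therefore null.

We now use the center-stable manifold theorem \citep[Theorem III.7]{shub}. If a $\mathcal C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension. Every convergent orbit of $\Phi$ eventually enters this null set. The initial points of convergent orbits thus lie in a countable union of null sets, and mean damping fails for all $\theta\le\theta_0$ and all $\theta_s$.

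Finally, choose $N\ge6$ with $3/N^2\le\theta_0$. Form the block-diagonal design whose blocks are this model and the model of part (a). The iteration acts separately on the two blocks, so the fixed point is unique. The first block fails for $\theta\le\theta_0$, and the second fails for $\theta\ge\theta_0$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Absil et~al.(2005)]{absil}
P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2), 2005.

\bibitem[Barbier et~al.(2019)]{barbier}
J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proceedings of the National Academy of Sciences}, 116(12), 2019.

\bibitem[Bayati and Montanari(2011)]{bm11}
M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57(2), 2011.

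\bibitem[Brascamp and Lieb(1976)]{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4), 1976.

\bibitem[Caltagirone et~al.(2014)]{calta}
F. Caltagirone, L. Zdeborov\'a and F. Krzakala. On convergence of approximate message passing. In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem[Celentano et~al.(2023)]{cflm}
M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

\bibitem[Chen et~al.(2023)]{crw}
F. Chen, Z. Ren and S. Wang. Entropic fictitious play for mean field optimization problem. \emph{Journal of Machine Learning Research}, 24, 2023.

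\bibitem[Cordero-Erausquin(2002)]{cordero}
D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Archive for Rational Mechanics and Analysis}, 161, 2002.

\bibitem[Cordero-Erausquin et~al.(2004)]{cfm}
D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{Journal of Functional Analysis}, 214(2), 2004.

\bibitem[Donoho et~al.(2009)]{dmm}
D.~L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. \emph{Proceedings of the National Academy of Sciences}, 106(45), 2009.

\bibitem[Krzakala et~al.(2014)]{kmtz}
F. Krzakala, A. Manoel, E.~W. Tramel and L. Zdeborov\'a. Variational free energies for compressed sensing. In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem[L\^e-Huu and Alahari(2021)]{lehuu}
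D.~K. L\^e-Huu and K. Alahari. Regularized Frank--Wolfe for dense CRFs: generalizing mean field and beyond. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[{\L}ojasiewicz(1963)]{loj}
S. {\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.

\bibitem[Manoel et~al.(2015)]{manoel}
A. Manoel, F. Krzakala, E.~W. Tramel and L. Zdeborov\'a. Swept approximate message passing for sparse estimation. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Pereyra et~al.(2016)]{survey}
M. Pereyra, P. Schniter, E. Chouzenoux, J.-C. Pesquet, J.-Y. Tourneret, A. Hero and S. McLaughlin. A survey of stochastic simulation and optimization methods in signal processing. \emph{IEEE Journal of Selected Topics in Signal Processing}, 10(2), 2016.

\bibitem[Rangan(2011)]{rangan11}
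S. Rangan. Generalized approximate message passing for estimation with random linear mixing. In \emph{IEEE International Symposium on Information Theory}, 2011.

\bibitem[Rangan et~al.(2016)]{rsrfc}
S. Rangan, P. Schniter, E. Riegler, A.~K. Fletcher and V. Cevher. Fixed points of generalized approximate message passing with arbitrary matrices. \emph{IEEE Transactions on Information Theory}, 62(12), 2016.

\bibitem[Rangan et~al.(2017)]{admm}
S. Rangan, A.~K. Fletcher, P. Schniter and U.~S. Kamilov. Inference for generalized linear models via alternating directions and Bethe free energy minimization. \emph{IEEE Transactions on Information Theory}, 63(1), 2017.

\bibitem[Rangan et~al.(2019a)]{rsfs}
S. Rangan, P. Schniter, A.~K. Fletcher and S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. \emph{IEEE Transactions on Information Theory}, 65(9), 2019.

\bibitem[Rangan et~al.(2019b)]{vamp}
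S. Rangan, P. Schniter and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Transactions on Information Theory}, 65(10), 2019.

\bibitem[Saumard(2019)]{saumard}
A. Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. \emph{Bernoulli}, 25(4B), 2019.

\bibitem[Shub(1987)]{shub}
M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem[Talagrand(1996)]{talagrand}
M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3), 1996.

\bibitem[Vila et~al.(2015)]{vila}
J. Vila, P. Schniter, S. Rangan, F. Krzakala and L. Zdeborov\'a. Adaptive damping and mean removal for the generalized approximate message passing algorithm. In \emph{IEEE International Conference on Acoustics, Speech and Signal Processing}, 2015.

\end{thebibliography}

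\end{document}
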